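\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-Free Guarantees for Sequential Bayesian Quadrature\\ without Restricted Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Bayesian quadrature (SBQ) is compared with the best quadrature rule on $r$ nodes under the maximum mean discrepancy. Khanna, Hodgkinson and Mahoney showed that $r\kappa\log(1/\epsilon)$ iterations recover a fraction $1-\epsilon$ of the best $r$-node variance reduction. Here $\kappa$ is a restricted condition number, which blows up when two nodes are close. For the Laplace kernel on $\R^d$, and for every Mat\'ern kernel of smoothness $\nu<1$, we reach the same conclusion after $O(r\log^7(3r/\epsilon))$ iterations for every target probability measure. The constant depends on $\nu$ alone, and in particular not on the dimension. For finitely atomic targets we obtain a geometric rate that is independent of the positions and masses of the atoms. We also show that the unconditional guarantee fails for weighted kernel herding, and for SBQ when $1<\nu<2$.
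\end{abstract}

\section{Introduction}

Many computations in statistics and machine learning replace an expectation under a probability measure $\pi$ on $\R^d$ by a finite sum,
\[
\int f\,d\pi\approx\sum_{i=1}^n w_if(x_i).
\]
Independent sampling has error of order $n^{-1/2}$ in any dimension, but makes no use of the structure of $\pi$. If $\pi$ is clustered, or lies near a set of low dimension, a few well-placed nodes do far better. Kernel herding \citep{CWS} places nodes greedily so as to reduce the maximum mean discrepancy (MMD) to $\pi$. Weighted kernel herding (WKH) and sequential Bayesian quadrature (SBQ) also optimize the weights after each step \citep{BLO,HD}.

How much is lost by choosing the nodes one at a time? \citet[Theorem 1]{KHM} answer this by a comparison with the smallest squared MMD $g_r$ attainable with $r$ nodes. Writing $g(\sS_n)$ for the squared MMD after $n$ iterations of WKH or SBQ, they obtain
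\begin{equation}\label{eq:old}
g(\sS_n)\le(1-\epsilon)g_r+\epsilon\,g(\emptyset)
\qquad\text{for}\qquad n\ge r\kappa\log(1/\epsilon).
\end{equation}
The factor $\kappa$ comes from a restricted strong convexity assumption. We use the form of that assumption which they give in terms of the Gram matrix: $\kappa$ scales as the inverse of its least eigenvalue on the union of the selected and the optimal nodes. This quantity is not known in advance, and it can be arbitrarily large. For the Laplace kernel, a single pair of nodes at distance $q$ forces $\kappa\gtrsim1/q$.

We prove that SBQ with the Laplace kernel, or with any Mat\'ern kernel of smoothness below one, needs no such assumption. The factor $\kappa$ can be replaced by a power of $\log(3r/\epsilon)$, uniformly over all targets and all dimensions. The proof exploits the positivity of $\pi$, which eigenvalue arguments do not use.

\subsection{Contributions}
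\begin{itemize}
\item An \emph{unconditional approximation guarantee} for SBQ with these kernels (Theorem~\ref{thm:main}). The inequality in \eqref{eq:old} holds after $O(r\log^7(3r/\epsilon))$ iterations. The competing rule may have arbitrary nodes and arbitrary real weights.
\item A \emph{geometric rate without separation} (Theorem~\ref{thm:pos}). Against rules with nonnegative weights, and hence for atomic targets, $\kappa$ can be replaced by $O(\min\{d,\log(2n+2r)\}^\nu)$. This holds for every candidate set.
\item \emph{Counterexamples} showing that Theorem~\ref{thm:main} extends neither to WKH nor to smoothness $1<\nu<2$ (Theorem~\ref{thm:neg}). Some restriction on the algorithm and on the kernel is therefore necessary.
\end{itemize}

\subsection{Notation}
Sans serif capitals denote sets, $|x|$ is the Euclidean norm, and $\dist(x,\emptyset)=\infty$. The reproducing kernel Hilbert space of a kernel $k$ is $\cH$, with inner product $\langle\cdot,\cdot\rangle_k$ and norm $\|\cdot\|_k$. We put $k_x=k(x,\cdot)$. The letters $C,c$ denote positive constants that may change from line to line and \emph{depend only on the smoothness $\nu$}.

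\section{Background}

\paragraph{Maximum Mean Discrepancy.}
A finite signed measure $\sigma$ has embedding $\mu_\sigma=\int k_x\,d\sigma(x)$, and $\int F\,d\sigma=\langle F,\mu_\sigma\rangle_k$ for $F\in\cH$. The MMD between $\pi$ and $\tau$ is $\|\mu_\pi-\mu_\tau\|_k$. For a finite set $\sS$, let $\Pi_\sS$ be the orthogonal projection onto the span of $\{k_x:x\in\sS\}$, and define
\[
h_\sS=\mu_\pi-\Pi_\sS\mu_\pi,\qquad
g(\sS)=\|h_\sS\|_k^2=\min_w\Big\|\mu_\pi-\sum_{x\in\sS}w_xk_x\Big\|_k^2 .
\]
The residual $h_\sS$ vanishes on $\sS$. Under a Gaussian process prior on $f$ with covariance $k$, the number $g(\sS)$ is the variance of $\int f\,d\pi$ given the values of $f$ on $\sS$ \citep{HD}.

\paragraph{Sequential Bayesian Quadrature.}
Let $\cX\subset\R^d$ be a nonempty set of candidate nodes, and let $P_\sS(x)=\|k_x-\Pi_\sS k_x\|_k$. Adding a node $x\notin\sS$ lowers $g$ by $h_\sS(x)^2/P_\sS(x)^2$. The best available gain is
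\[
\Delta(\sS)=\sup_{x\in\cX}\big[g(\sS)-g(\sS\cup\{x\})\big].
\]
SBQ with accuracy $\gamma\in(0,1]$ starts from $\sS_0=\emptyset$ and sets $\sS_{j+1}=\sS_j\cup\{x_{j+1}\}$, where $x_{j+1}\in\cX$ is any point such that
\begin{equation}\label{eq:sbq}
g(\sS_j)-g(\sS_{j+1})\ge\gamma\,\Delta(\sS_j).
\end{equation}
The usual algorithm has $\gamma=1$. By WKH we mean the algorithm that takes $x_{j+1}$ to maximize $|h_{\sS_j}|$ instead. Both use optimal weights.

\paragraph{Mat\'ern Kernels.}
The Mat\'ern kernel of smoothness $\nu>0$ is the Gaussian mixture
\begin{equation}\label{eq:matern}
k(x,y)=\int_0^\infty e^{-t|x-y|^2}p(t)\,dt,\qquad p(t)=\frac{t^{-1-\nu}e^{-1/t}}{\Gamma(\nu)}.
\end{equation}
It satisfies $k(x,x)=1$, and it is asymptotic to a multiple of $|x-y|^{\nu-1/2}e^{-2|x-y|}$ at large distances. The case $\nu=1/2$ is the Laplace kernel $e^{-2|x-y|}$. By \eqref{eq:matern},
\begin{equation}\label{eq:energy}
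\|\mu_\sigma\|_k^2=\int_0^\infty E_t(\sigma)p(t)\,dt,\qquad
E_t(\sigma)=\iint e^{-t|x-y|^2}d\sigma(x)\,d\sigma(y)\ge0 .
\end{equation}

\section{Related Works}

SBQ is forward regression over the dictionary $\{k_x\}$, and WKH is orthogonal matching pursuit. Bounds like \eqref{eq:old} for sparse regression go back to \citet{Nat} and \citet{SSZ}. \citet{DK} derive guarantees by comparing the gain of a set with the gains of single elements, and we follow that scheme. \citet{AS} reach sparsity $O(r\kappa)$ with a different algorithm. For general least squares, \citet{LMW} show under a small-set expansion hypothesis that no polynomial-time algorithm lowers the exponent of $\kappa$. Removing $\kappa$ should thus require special structure. One such structure is known for Gaussian fields defined by graph Laplacians, where variance reduction is submodular \citep{MGS}.

Without conditioning assumptions, the classical bound exceeds the squared error of a competing rule with weights $w$ by $4\|w\|_1^2/n$ \citep{BCDD}. The corresponding MMD rate for SBQ is $n^{-1/2}$ \citep{SKH}. Building on \citet{LS}, \citet{KS} recently proved entropy-based rates for greedy quadrature. For Sobolev kernels they also show that SBQ attains the optimal rate, $n^{-1/2-\nu/d}$ in our notation, when $\pi$ is doubling and its support satisfies a cone condition. Theirs is the closest recent result, and it too concerns positive targets. It covers all $\nu$ and has no logarithmic loss, but it does not compare SBQ with the best rule for the given target. All of these bounds need a number of iterations polynomial in $1/\epsilon$, even when $g_r=0$. We know of no earlier guarantee of the form \eqref{eq:old} for these kernels that is polylogarithmic in $1/\epsilon$ and free of both conditioning and dimension.

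Several of our tools are classical. Bounding a radial kernel from below by compactly supported ones is the method of \citet{NW} and \citet{Ball} for interpolation matrices. We combine it with the random projections of \citet{JL} and the random phases of \citet{RR}. We also use the quadratic envelopes of \citet{LL} and the farthest-point ordering of \citet{Gon}. The identity \eqref{eq:lift} is a Poisson-type extension formula in the spirit of \citet{CS}.

\section{Convergence Results}

Our only assumption concerns the kernel.

\begin{assumption}[Roughness]\label{ass}
The kernel is given by \eqref{eq:matern} with $0<\nu<1$.
\end{assumption}

The results are uniform in $\pi$, so by rescaling they hold with the same constants for every bandwidth. For $r\ge1$ let $g_r=\inf\{g(\sT):\sT\subset\cX,\ |\sT|\le r\}$.

\begin{theorem}[Approximation Guarantee]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\cX=\R^d$. There is a constant $C$, depending only on $\nu$, such that for every $d$, every probability measure $\pi$ on $\R^d$, every $r\ge1$ and every $0<\epsilon<1$, SBQ with accuracy $\gamma$ satisfies
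\[
g(\sS_n)\le(1-\epsilon)\,g_r+\epsilon\,\|\mu_\pi\|_k^2
\qquad\text{whenever}\qquad
n\ge\frac{Cr}{\gamma}\log^7\frac{3r}{\gamma\epsilon}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The target needs no density, moments or bounded support. The count improves on \eqref{eq:old} as soon as $\kappa$ exceeds a polylogarithmic factor. The theorem also shows that SBQ inherits every polynomial rate available for the given target. Indeed, if $g_r=O(r^{-\alpha})$, then taking $\epsilon=n^{-\alpha}$ and $r$ of order $n/\log^7n$ gives $g(\sS_n)=O((n^{-1}\log^7n)^\alpha)$.

\medskip\noindent
\emph{Proof Outline.} We must show that if no single node gains much, then no set of $r$ nodes does. The difficulty is that two nearby nodes with opposite weights measure a difference quotient of the residual, which neither node sees alone. Using $\pi\ge0$, we show that the residual is $\nu$-H\"older with constant about $\Delta(\sS)^{1/2}$ (Lemma~\ref{lem:reg}). We then show that H\"older data on $r$ new nodes can be interpolated with squared norm about $r$, while keeping the value zero on all old nodes (Lemma~\ref{lem:trace}). Each step loses only logarithms, whatever the dimension.

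\subsection{Realizability}

A sharper bound holds, on any candidate set, when the competing weights are nonnegative. Let
\[
g_r^+=\inf\Big\{\Big\|\mu_\pi-\sum_{v\in\sT}w_vk_v\Big\|_k^2:\ \sT\subset\cX,\ |\sT|\le r,\ w_v\ge0\Big\}.
\]
If $\pi$ is supported on $r$ points of $\cX$, which is the realizable case of \citet{KHM}, then $g_r^+=0$.

\begin{theorem}\label{thm:pos}
Let Assumption~\ref{ass} hold, and put $\kappa_n=C\min\{d,\log(2n+2r)\}^\nu$ with $C$ sufficiently large. For every $\cX\subset\R^d$ and every probability measure $\pi$, SBQ with accuracy $\gamma$ satisfies
\[
g(\sS_n)-g_r^+\le\exp\Big(-\frac{\gamma n}{r\kappa_n}\Big)\big(\|\mu_\pi\|_k^2-g_r^+\big).
\]
\end{theorem}

\noindent
\emph{Proof Outline.} After a random projection, $k$ dominates a mixture of nonnegative kernels of finite range. At ranges shorter than its distance to $\sS$, a positive atom cannot be cancelled, either by weights on $\sS$ or by other positive atoms. This takes the place of the eigenvalue bound. The details are in Appendix~\ref{app:pos}.

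\medskip
For the Laplace kernel and $\gamma=1$, a realizable target therefore has squared MMD at most $\exp(-cn/(r\sqrt d))$. It is also at most $\exp(-cn/(r\sqrt{\log(2n+2r)}))$ in every dimension. The theorem includes data summarization, where $\cX$ is finite and \eqref{eq:sbq} is solved by enumeration.

\section{Limits of the Guarantee}

The bound \eqref{eq:old} covers both algorithms and general kernels. In that generality the condition number cannot be removed, even at the price of a large factor in front of $g_r$.

\begin{theorem}\label{thm:neg}
Let $\cX=\R$, let $k$ be given by \eqref{eq:matern}, and consider either
\textup{(i)} WKH with $0<\nu<1$, or \textup{(ii)} SBQ with $\gamma=1$ and $1<\nu<2$.
For every $n\ge1$ there is a finitely atomic probability measure $\pi$ such that
\[
g(\sS_n)\ge n\,g_2+c\,n^{-C}\|\mu_\pi\|_k^2 .
\]
\end{theorem}

\noindent
\emph{Proof Sketch.} Two heavy atoms are placed close together. After the first step, their residual is large in norm compared with its score under the selection rule. Light, distant atoms then absorb all remaining steps. The full proof is in Appendix~\ref{app:neg}.

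\medskip
In both cases, competing with two nodes takes a number of iterations polynomial in $1/\epsilon$. For rough kernels, Theorems~\ref{thm:main} and~\ref{thm:neg} thus separate SBQ from WKH.

\section{Conclusion}

With a Mat\'ern kernel of smoothness below one, SBQ competes with the best $r$-node rule for every target, at a polylogarithmic cost in nodes that does not depend on the dimension. Theorem~\ref{thm:main} counts nodes and does not bound the cost of the search in \eqref{eq:sbq}. We do not expect the exponent $7$ to be optimal. Our arguments do not decide whether the theorem holds for $\nu=1$ or for $\nu\ge2$.

\appendix
\section{Appendix}

Assumption~\ref{ass} is in force except in Appendix~\ref{app:neg}. Put $\rho_\sS(x)=\min\{1,\dist(x,\sS)\}$. Since $p(t)\le Ct^{-1-\nu}$ and $\nu<1$, we have $\|k_x-k_y\|_k^2=2-2k(x,y)\le C|x-y|^{2\nu}$. Consequently
\begin{equation}\label{eq:point}
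|h_\sS(x)|\le\Delta(\sS)^{1/2}P_\sS(x)\le C\Delta(\sS)^{1/2}\rho_\sS(x)^\nu\qquad(x\in\cX).
\end{equation}
We first deduce the two positive theorems from the lemmas of Appendix~\ref{app:aux}, beginning with the simpler one.

\subsection{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

Fix $\sS=\sS_j$ with $j<n$, and a rule $\tau=\sum_{v\in\sT}w_v\delta_v$ with $\sT\subset\cX$, $|\sT|\le r$ and $w_v\ge0$. The function $z=\mu_\tau-\Pi_\sS\mu_\tau$ is the embedding of a signed measure on $\sS\cup\sT$ that has mass $w_v$ at each $v\in\sT\setminus\sS$. By \eqref{eq:point}, Cauchy--Schwarz and Lemma~\ref{lem:pos},
\[
\langle h_\sS,z\rangle_k=\sum_{v\in\sT\setminus\sS}w_vh_\sS(v)
\le C\Big(r\Delta(\sS)\sum_{v\in\sT\setminus\sS}w_v^2\rho_\sS(v)^{2\nu}\Big)^{1/2}
\le\big(r\kappa_n\Delta(\sS)\big)^{1/2}\|z\|_k .
\]
Since $h_\sS-z$ is an orthogonal projection of $\mu_\pi-\mu_\tau$,
\[
g(\sS)-\|\mu_\pi-\mu_\tau\|_k^2\le2\langle h_\sS,z\rangle_k-\|z\|_k^2\le r\kappa_n\Delta(\sS).
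\]
Optimizing over $\tau$ and using \eqref{eq:sbq} gives
$g(\sS_{j+1})-g_r^+\le(1-\gamma/(r\kappa_n))(g(\sS_j)-g_r^+)$.
We may assume $\kappa_n\ge1$, and iteration proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\lambda=\log(3r/(\gamma\epsilon))\ge1$. As $g(\sS_n)$ is nonincreasing, it suffices to treat $n=\lceil C_1\gamma^{-1}r\lambda^7\rceil$, with $C_1\ge3$ chosen below. Let $D_j=g(\sS_j)-g_r$. The claim is that $D_n\le\epsilon D_0$, so we may assume $D_j\ge0$ for all $j\le n$.

Fix $j<n$ and write $\sS=\sS_j$. We have
\[
\mu_\pi(x)^2=g(\emptyset)-g(\{x\})\le D_0,\qquad \|\Pi_\sS\mu_\pi\|_k^2=D_0-D_j\le D_0 .
\]
Hence the quantity $\Lambda$ defined in \eqref{eq:setup} below satisfies $\Lambda^2\le4D_0$.

Let $|\sT|\le r$. Then $g(\sS)-g(\sT)\le g(\sS)-g(\sS\cup\sT)=\|\Pi_{\sS\cup\sT}h_\sS\|_k^2$. This is the least squared norm of a function that agrees with $h_\sS$ on $\sS\cup\sT$. Lemma~\ref{lem:reg} bounds the size and the H\"older constant of these data, and Lemma~\ref{lem:trace} then bounds the norm. Taking the supremum over $\sT$, we obtain for every integer $L\ge2$
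\[
D_j\le Cr\,(\log n)^2L^4\big(\Delta(\sS_j)+n^44^{-L}D_0\big).
\]
Choose $L=\lceil C_2\log(n/\epsilon)\rceil$, with $C_2=C_2(\nu)$ so large that the term containing $D_0$ is at most $\epsilon D_0/2$. Then $D_j-\epsilon D_0/2\le rK\Delta(\sS_j)$, where $K=C\log^6(n/\epsilon)\ge1$. By \eqref{eq:sbq},
\[
D_{j+1}-\tfrac\epsilon2D_0\le\Big(1-\frac\gamma{rK}\Big)\big(D_j-\tfrac\epsilon2D_0\big),
\qquad\text{so}\qquad
D_n\le\big(\tfrac\epsilon2+e^{-\gamma n/(rK)}\big)D_0 .
\]
Finally, $\log(n/\epsilon)\le(8+\log(2C_1))\lambda$. For $C_1$ large this gives $\gamma n/(rK)\ge\lambda\ge\log(2/\epsilon)$, and so $D_n\le\epsilon D_0$.\qed

\subsection{Auxiliary Lemmas}\label{app:aux}

We use four standard facts.
\begin{itemize}
\item[(F1)] If $k_1,k_2$ are kernels and $ak_2-k_1$ is positive semidefinite, then $\|F\|_{k_2}^2\le a\|F\|_{k_1}^2$. For any two kernels, $\|F_1F_2\|_{k_1k_2}\le\|F_1\|_{k_1}\|F_2\|_{k_2}$ \citep{Aro}.
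\item[(F2)] Let $G$ be an $m\times d$ matrix of independent $N(0,1/m)$ entries, and let $\sU\subset\R^d$ have $N$ points. If $m\ge C\min\{d,\log(2N)\}$, then with probability at least $3/4$,
\begin{equation}\label{eq:jl}
\tfrac12|u-u'|\le|Gu-Gu'|\le2|u-u'|\qquad(u,u'\in\sU).
\end{equation}
This combines the Gaussian Johnson--Lindenstrauss lemma with the bounds on extreme singular values of Gaussian matrices \citep{Ver}.
\item[(F3)] Hardy's inequality: $\int|F(\omega)|^2|\omega|^{-2}d\omega\le4(m-2)^{-2}\int|\nabla F|^2$ for $F\in H^1(\R^m)$, $m\ge3$.
\item[(F4)] Bernstein's inequality: a polynomial $P$ of degree at most $L$ satisfies $|P'(0)|\le(L/\eta)\max_{[-\eta,\eta]}|P|$.
\end{itemize}

The first three lemmas share the following setting. Let $m\ge3$, and normalize Lebesgue measure on $\R^m$ so that the unit ball has measure one. Put
\[
\varphi(z)=2(1-|z|^m)_+,\qquad \psi(z)=\big(\varphi(z),\,z\varphi(z)\big)\in\R^{1+m}.
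\]
Then $\int\varphi=1$, $\int\varphi^2\ge1$, $\int|\psi|^2\le8$ and $\int|\nabla\psi|^2\le36m^2$. Let $G$ be as in (F2), and let $\xi\sim N(0,2I_d)$ be independent of $G$. For a signed measure $\sigma=\sum_{u\in\sU}\sigma_u\delta_u$ on a finite set $\sU\subset\R^d$, define
\[
W_R(y)=\sum_{u\in\sU}\sigma_ue^{i\xi\cdot u}\,\psi\Big(\frac{y-Gu}R\Big),\qquad
Q_R=R^{-m}\int|W_R|^2,\qquad
J=\int_0^1R^{2\nu}Q_R\,\frac{dR}R .
\]

\begin{lemma}[Projection]\label{lem:proj}
$\E J\le Cm^\nu\|\mu_\sigma\|_k^2$.
\end{lemma}

\begin{proof}
With the Fourier transform normalized to be unitary,
\[
Q_R=\int|\hat\psi(\omega)|^2\Big|\sum_u\sigma_ue^{i(\xi-G^\top\omega/R)\cdot u}\Big|^2d\omega .
\]
Put $a=|\omega|^2/(2m)$. The vector $\xi-G^\top\omega/R$ has law $N(0,2(1+a/R^2)I_d)$, so the squared sum has mean $E_{1+a/R^2}(\sigma)$. For $s\ge a$ we have $s^{-1-\nu}\le C(1+1/a)^{1+\nu}p(1+s)$. The substitution $s=a/R^2$ and \eqref{eq:energy} therefore give
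\[
\int_0^1R^{2\nu}E_{1+a/R^2}(\sigma)\frac{dR}R
=\frac{a^\nu}2\int_a^\infty s^{-1-\nu}E_{1+s}(\sigma)\,ds
\le C(a^\nu+a^{-1})\|\mu_\sigma\|_k^2 .
\]
Since $a^\nu\le m^\nu(1+|\omega|^2/m^2)$, the bounds on $\psi$ give $\int|\hat\psi|^2a^\nu\le Cm^\nu$. By (F3),
$\int|\hat\psi|^2a^{-1}\le8m(m-2)^{-2}\int|z|^2|\psi(z)|^2dz\le C$.
\end{proof}

\begin{lemma}[Nonnegative weights]\label{lem:pos}
Let $\sS\subset\sU$ and $|\sU|=N\ge1$. If $\sigma_v\ge0$ for all $v\in\sU\setminus\sS$, then
\[
\sum_{v\in\sU\setminus\sS}\sigma_v^2\,\rho_\sS(v)^{2\nu}\le C\min\{d,\log(2N)\}^\nu\,\|\mu_\sigma\|_k^2 .
\]
\end{lemma}

\begin{proof}
Take the least $m\ge3$ allowed by (F2), and fix $G$ satisfying \eqref{eq:jl}. Keeping only the first component of $\psi$ and averaging over $\xi$ gives $\E_\xi Q_R\ge\sigma^\top K_R\sigma$, where
\[
K_R(u,u')=e^{-|u-u'|^2}\int\varphi(y-Gu/R)\,\varphi(y-Gu'/R)\,dy .
\]
This matrix is positive semidefinite. Its entries are nonnegative, its diagonal entries are at least one, and $K_R(u,u')=0$ when $|u-u'|\ge4R$.

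Let $\sigma'$ be the restriction of $\sigma$ to $\{v:\rho_\sS(v)\ge4R\}$. These points do not interact with $\sS$, and all masses outside $\sS$ are nonnegative. Thus $(\sigma-\sigma')^\top K_R\sigma'\ge0$, and
\[
\sigma^\top K_R\sigma\ge\sigma'^\top K_R\sigma'\ge\sum_{v:\,\rho_\sS(v)\ge4R}\sigma_v^2 .
\]
Integration in $R$ yields $\E_\xi J\ge c\sum_v\sigma_v^2\rho_\sS(v)^{2\nu}$. This holds with probability at least $3/4$ over $G$, so Lemma~\ref{lem:proj} completes the proof.
\end{proof}

In the next lemma it is essential that $|\sS|$ enters only through a logarithm.

\begin{lemma}[Interpolation of H\"older data]\label{lem:trace}
Let $\sU=\sS\cup\sT\subset\R^d$ have $N\ge1$ points, where $\sS$ may be empty. Suppose that $f:\sU\to[-1,1]$ vanishes on $\sS$ and satisfies $|f(u)-f(u')|\le|u-u'|^\nu$. Then some $F\in\cH$ agrees with $f$ on $\sU$ and has
\[
\|F\|_k^2\le C|\sT|\log^2(2N).
\]
\end{lemma}

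\begin{proof}
We may assume that $\sT$ is nonempty and disjoint from $\sS$. By duality, it suffices to prove
$|\sum_u\sigma_uf(u)|^2\le C|\sT|\log^2(2N)\|\mu_\sigma\|_k^2$ for every signed measure $\sigma$ on $\sU$.

\emph{Step 1: projection.} Take $m=\lceil C\log(2N)\rceil\ge3$ with $C$ large. Each of the following three events has probability at least $3/4$: the event \eqref{eq:jl}; the event that $|\xi\cdot(u-u')|\le\sqrt m\,|u-u'|$ for all $u,u'\in\sU$; and the event $J\le4\E J$. Fix $G$ and $\xi$ in all three.

Put $c_u=\sigma_ue^{i\xi\cdot u}$, so that $\sum\sigma_uf(u)=\sum c_uf(u)e^{-i\xi\cdot u}$. After division by $6m^{\nu/2}$, the real and imaginary parts of $f(u)e^{-i\xi\cdot u}$ satisfy the hypotheses of the lemma as functions of $Gu$. From now on we identify $u$ with $Gu\in\R^m$. We shall show that every $f$ satisfying the hypotheses in $\R^m$ obeys
\begin{equation}\label{eq:claim}
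\Big|\sum_uc_uf(u)\Big|^2\le C|\sT|\,J\log m .
\end{equation}
Together with Lemma~\ref{lem:proj}, this proves the lemma, because $m^{2\nu}\log m\le Cm^2$.

\emph{Step 2: a packing estimate.} Order $\sT$ so that each $v_i$ is a farthest point of $\sT$ from $\sS\cup\{v_1,\dots,v_{i-1}\}$, and call that distance $\ell_i\in(0,\infty]$. The $\ell_i$ are nonincreasing. Put $\sT_\alpha=\{v_i:\ell_i>\alpha\}$. The points of $\sT_\alpha$ are more than $\alpha$ from each other and from $\sS$, and every point of $\sU$ is within $\alpha$ of $\sS\cup\sT_\alpha$. For $v\in\sT$ let
\[
D_v(R)=\max\{|u-v|:u\in\sU,\ |u-v|\le6R\}.
\]
We claim that
\begin{equation}\label{eq:pack}
\int_0^1\sum_{v\in\sT_{R/m}}\Big(\frac{D_v(R)}R\Big)^{2\nu}\frac{dR}R\le C|\sT|\log m .
\end{equation}
Let $N_\theta(R)$ count the $v\in\sT_{R/m}$ with $D_v(R)>\theta R$, and suppose first that $\theta\le1/m$. A counted point outside $\sT_{14R}$ lies in $\sT_{\theta R}\setminus\sT_{14R}$. For a counted point $v\in\sT_{14R}$, choose $u\in\sU$ with $\theta R<|u-v|\le6R$, and then $v'\in\sS\cup\sT_{\theta R}$ within $\theta R$ of $u$. We have $0<|v-v'|\le7R$. The separation of $\sT_{14R}$ shows that $v'\in\sT_{\theta R}\setminus\sT_{14R}$ and that $v\mapsto v'$ is injective. Hence
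\[
N_\theta(R)\le2\,|\{i:\theta R<\ell_i\le14R\}|,\qquad
\int_0^1N_\theta(R)\frac{dR}R\le2|\sT|\log\frac{14}\theta .
\]
For $\theta>1/m$ use $N_\theta\le N_{1/m}$. The sum in \eqref{eq:pack} equals $\int_0^62\nu\theta^{2\nu-1}N_\theta(R)\,d\theta$, so \eqref{eq:pack} follows.

\emph{Step 3: an extension at each scale.} For $R>0$ and $y\in\R^m$, set $f_R=\chi_Rb_R$, where
\begin{align*}
b_R(y)&=\tfrac12\min_{u\in\sU}\big[f(u)+R^{\nu-2}|y-u|^2\big]+\tfrac12\max_{u\in\sU}\big[f(u)-R^{\nu-2}|y-u|^2\big],\\
\chi_R(y)&=\min\big\{1,(\dist(y,\sS)/R-2)_+\big\}.
\end{align*}
These functions are locally Lipschitz in $(R,y)$. Let $u^+$ attain the minimum and $u^-$ the maximum. Inserting each into the other extremum gives $f(u^+)\le b_R(y)\le f(u^-)$, so $|f_R|\le1$.

Suppose that $|y-v|\le2R$ for some $v\in\sT$. Comparing $u^\pm$ with $v$ shows that $s=|u^\pm-v|/R$ satisfies $(s-2)_+^2\le4+s^\nu$. Thus $s\le6$, and $|u^\pm-v|\le D_v(R)$. Almost everywhere,
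\[
\nabla b_R=R^{\nu-2}(u^--u^+),\qquad
\partial_Rb_R=\tfrac{\nu-2}2R^{\nu-3}\big(|y-u^+|^2-|y-u^-|^2\big).
\]
Both are at most $CR^{\nu-2}D_v(R)\le CD_v(R)^\nu/R$ in size. The derivatives of $\chi_R$ are at most $3/R$, and they vanish unless $\dist(y,\sS)\le3R$. In that case some point of $\sS$ lies within $5R$ of $v$, and therefore $|b_R(y)|\le\max|f(u^\pm)|\le(2D_v(R))^\nu$. We conclude that, almost everywhere,
\begin{equation}\label{eq:deriv}
R\,\big|(\partial_Rf_R,\nabla f_R)(y)\big|\le CD_v(R)^\nu\qquad\text{if }|y-v|\le2R .
\end{equation}

\emph{Step 4: summing over scales.} Let
\[
I(R)=\sum_uc_u\int f_R(u+Rz)\varphi(z)\,dz .
\]
For small $R$, the function $f_R$ equals $f(u)$ within distance $R$ of each $u\in\sU$. Thus $I(R)=\sum c_uf(u)$ for small $R$. The function $I$ is locally Lipschitz, and for almost every $R$,
\[
I'(R)=R^{-m}\int(\partial_Rf_R,\nabla f_R)(y)\cdot W_R(y)\,dy .
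\]
The integrand vanishes unless $\dist(y,\sU)\le R$ and $\dist(y,\sS)\ge2R$. Such a point $y$ is within $(1+1/m)R$ of $\sS\cup\sT_{R/m}$, and hence of $\sT_{R/m}$. A ball of this radius has measure at most $eR^m$. By Cauchy--Schwarz and \eqref{eq:deriv},
\[
|RI'(R)|^2\le CR^{2\nu}Q_R\sum_{v\in\sT_{R/m}}\big(D_v(R)/R\big)^{2\nu}.
\]
Cauchy--Schwarz in $R$ and \eqref{eq:pack} now give $\int_0^1|I'|\le C(|\sT|J\log m)^{1/2}$. The same covering, with $|f_R|\le1$, gives $|I(R)|^2\le e|\sT|Q_R$. Since $Q_R\le CJ$ for some $R\in[1/2,1]$, we obtain \eqref{eq:claim}.
\end{proof}

For the last two lemmas, fix a set $\sS\subset\R^d$ with $n\ge0$ points. Let $\tau$ be the signed measure on $\sS$ with $\mu_\tau=\Pi_\sS\mu_\pi$, and put
\begin{equation}\label{eq:setup}
\Lambda=\sup_x\mu_\pi(x)+\|\mu_\tau\|_k,\qquad
A_t(x)=\int e^{-t|x-z|^2}\,d(\pi-\tau)(z).
\end{equation}
Thus $h_\sS=\int_0^\infty A_t\,p(t)\,dt$. Write $\bar A_t=\max\{|A_t|,\ |\nabla A_t|/(2\sqrt t)\}$. Away from $\sS$ the measure $\pi-\tau$ is nonnegative. The next lemma makes use of this without any bound on the individual weights of $\tau$.

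\begin{lemma}[Approximate positivity]\label{lem:apos}
For $t\ge1$ and $x\in\R^d$,
\[
\bar A_t(x)\le A_{t/2}(x)+Cn^2\Lambda\,t^{\nu/2}e^{-t\rho_\sS(x)^2/12}.
\]
\end{lemma}

\begin{proof}
We have $p(s')\le4p(s)$ for $s/2\le s'\le s$. This gives $p*p\le8p$. Together with the boundedness and positivity of $p$, it also gives $p(s-\alpha)\le Cp(s)$ for $s>\alpha$ and $\alpha\in\{1/6,1/2\}$. Moreover $p(s/t)/t\le t^\nu p(s)$ for $t\ge1$. The left sides of these three inequalities are the mixing densities of $k(x,y)^2$, of $e^{-\alpha|x-y|^2}k(x,y)$ and of $k(\sqrt t\,x,\sqrt t\,y)$. By (F1),
\begin{equation}\label{eq:alg}
\|F^2\|_k\le C\|F\|_k^2,\qquad \|bF\|_k\le C\|F\|_k,\qquad
\|F(\sqrt t(\cdot-x))\|_k\le t^{\nu/2}\|F\|_k ,
\end{equation}
where $b$ is any function of norm one for the Gaussian kernel $e^{-\alpha|x-y|^2}$.

Use the variable $w=\sqrt t(z-x)$. Let $a(w)=e^{-|w|^2/6}$. Let $b(w)$ be either $e^{-|w|^2/2}$ or $(w\cdot v)e^{-|w|^2/2}$, where $v$ is a unit vector. Then $a$ has norm one for $\alpha=1/6$, $b$ has norm one for $\alpha=1/2$, and $|b|\le1$.

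Put $\theta=e^{-t\rho_\sS(x)^2/12}$. Both $a$ and its radial derivative are at most $\theta$ in size when $|w|\ge\sqrt t\rho_\sS(x)$. On the set $\sqrt t(\sS-x)$ we therefore have $|a|\le\theta$ and $|a(w)-a(w')|\le\theta\min\{1,|w-w'|\}$. Lemma~\ref{lem:trace}, with no prescribed zeros, provides a function $F$ that equals $a$ on this set and satisfies $\sup|F|\le\|F\|_k\le Cn\theta$. If $n=0$, take $F=0$.

The functions $(1\pm b)\,a\,(a-F)^2$ are nonnegative and vanish for $z\in\sS$. Their integrals against $\pi-\tau$ are thus nonnegative. With $H_\pm=(1\pm b)\,a\,(2aF-F^2)$, this says that
\[
\int(1\pm b)a^3\,d(\pi-\tau)\ge\int H_\pm\,d(\pi-\tau).
\]
Pointwise, $|H_\pm|\le Cn^2\theta e^{-|z-x|^2/6}\le Cn^2\theta\,k(x,z)$, so $|\int H_\pm\,d\pi|\le Cn^2\theta\mu_\pi(x)$. By \eqref{eq:alg}, $|\int H_\pm\,d\tau|\le Cn^2\theta t^{\nu/2}\|\mu_\tau\|_k$. Hence
\[
\Big|\int ba^3\,d(\pi-\tau)\Big|\le\int a^3\,d(\pi-\tau)+Cn^2\Lambda t^{\nu/2}\theta .
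\]
The integral on the right is $A_{t/2}(x)$. For the two choices of $b$, the integral on the left is $A_t(x)$ and $v\cdot\nabla A_t(x)/(2\sqrt t)$.
\end{proof}

\begin{lemma}[Regularity of the residual]\label{lem:reg}
Let $\cX=\R^d$, let $L\ge2$ be an integer, and put $\delta=\Delta(\sS)^{1/2}+(n+1)^22^{-L}\Lambda$. Then $|h_\sS|\le\delta$, and
\[
|h_\sS(x_0)-h_\sS(y)|\le CL^2\delta\,|x_0-y|^\nu\qquad(x_0,y\in\R^d).
\]
\end{lemma}

\begin{proof}
Write $h=h_\sS$ and $\rho=\rho_\sS(x_0)$. The bound $|h|\le\delta$ follows from \eqref{eq:point} and $P_\sS\le1$. If $|x_0-y|\ge\rho/4$, the second bound also follows from \eqref{eq:point}. So assume $|x_0-y|<\rho/4$. Let $\sB$ be the ball of radius $\rho/2$ about $x_0$, on which $\rho/2\le\rho_\sS\le2\rho$. Set
\[
t_0=100L/\rho^2,\qquad t_1=Lt_0,\qquad M=\sqrt L\,\delta\rho^\nu .
\]
We split $h=h^-+h^+$, where $h^-=\int_0^{2t_1}A_tp\,dt$ and $h^+=\int_{2t_1}^\infty A_tp\,dt$. Positivity will control $h^+$, and analyticity will control $h^-$.

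\emph{Step 1: a crude bound.} Let
\[
V_t=\int e^{-t(|z-x_0|-2)_+^2}\,d\pi(z)+E_t(\tau)^{1/2}.
\]
For $x\in\sB$ and a unit vector $v$, the function $\zeta\mapsto A_t(x+\zeta v)$ extends to an entire function, and
\begin{equation}\label{eq:complex}
|A_t(x+\zeta v)|\le e^{2t|\zeta|^2}V_t\qquad(\zeta\in\mathbb C,\ |\zeta|\le1).
\end{equation}
For the contribution of $\pi$, this follows by taking the modulus of the integrand. The contribution of $\tau$ is $\E[e^{i\omega\cdot(x+\zeta v)}\int e^{-i\omega\cdot z}d\tau(z)]$ with $\omega\sim N(0,2tI_d)$, and Cauchy--Schwarz applies.

By the asymptotics of $k$, shortening a distance by at most $2$ multiplies $k$ by at most $C$. The first term of $V_t$ thus has integral at most $C\mu_\pi(x_0)$ against $p$. It is nonincreasing in $t$, so it is also at most $C\mu_\pi(x_0)$ for $t\ge1$. For the second term we use Cauchy--Schwarz and \eqref{eq:energy}. Together these give
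\begin{equation}\label{eq:crude}
\int_0^{s}\frac{1+t}{s}\,V_t\,p(t)\,dt\le C\Lambda s^{-\nu/2}\qquad(s\ge1).
\end{equation}

\emph{Step 2: separating the scales.} Let $Y$ have the Gamma law of shape $d/2+\nu$ and scale one, and let $Z\sim N(0,I_d)$ be independent of $Y$. For $s>0$ put $X_s=\sqrt{s/(2Y)}\,Z$. We claim that
\begin{equation}\label{eq:lift}
\int_0^\infty e^{-st}A_t(x)p(t)\,dt=\E\big[e^{-s/Y}h(x+X_s)\big].
\end{equation}
Put $\beta=1+|\omega|^2/4$. Up to a factor independent of $s$ and $\omega$, the Fourier transform of $x\mapsto\int e^{-st}e^{-t|x|^2}p(t)\,dt$ is
\[
\int_0^\infty e^{-st-\beta/t}\,t^{-1-\nu-d/2}\,dt=\Gamma(d/2+\nu)\,\beta^{-d/2-\nu}\,\E e^{-s\beta/Y}.
\]
It is therefore the transform of $k_0$ multiplied by $\E e^{-s\beta/Y}=\E[e^{-s/Y}e^{i\omega\cdot X_s}]$. Inverting the transform and integrating against $\pi-\tau$ proves \eqref{eq:lift}.

The dimension now cancels:
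\[
\E|X_s|^{2\nu}=s^\nu\,\E(|Z|^2/2)^\nu\;\E Y^{-\nu}
=s^\nu\,\frac{\Gamma(d/2+\nu)}{\Gamma(d/2)}\cdot\frac{\Gamma(d/2)}{\Gamma(d/2+\nu)}=s^\nu .
\]
By \eqref{eq:point}, the quantity \eqref{eq:lift} is thus at most $C\delta(\rho^\nu+s^{\nu/2})$ in size for $x\in\sB$.

Let $q(t)=(t/(t+t_0))^L$. The Laguerre polynomials $\ell_j$ are orthonormal for $e^{-s}ds$ on $(0,\infty)$, and $\int_0^\infty e^{-as}\ell_j(s)e^{-s}ds=a^j/(1+a)^{j+1}$. With $\ell=\ell_0+\dots+\ell_{L-1}$, we get
\[
q(t)=1-\int_0^\infty e^{-st/t_0}\ell(s)e^{-s}\,ds,\qquad\int_0^\infty\ell(s)^2e^{-s}\,ds=L .
\]
The bound on \eqref{eq:lift} and Cauchy--Schwarz give $|\int_0^\infty qA_tp\,dt|\le CM$ on $\sB$. For $t\le t_0$ we have $q(t)\le2^{1-L}t/t_0$. By \eqref{eq:complex} and \eqref{eq:crude}, these $t$ contribute at most $C2^{-L}\Lambda\rho^\nu\le CM$. Hence
\begin{equation}\label{eq:filter}
\Big|\int_{t_0}^\infty q(t)A_t(x)p(t)\,dt\Big|\le CM\qquad(x\in\sB).
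\end{equation}

\emph{Step 3: the fine scales.} For $x\in\sB$ and $t\ge t_0$, the error term in Lemma~\ref{lem:apos} is at most
\[
Cn^2\Lambda t^{\nu/2}e^{-t\rho^2/48}\le Cn^2\Lambda\rho^{-\nu}e^{-t\rho^2/50}\le C\delta\rho^{-\nu}e^{-t/t_0},
\]
because $t\rho^2/50=2Lt/t_0\ge L+t/t_0$. Apply that lemma at $2^jt,\dots,4t,2t$ and sum the errors. With $K=C\delta\rho^{-\nu}$, we obtain
\begin{equation}\label{eq:mono}
0\le\bar A_{2^jt}(x)\le A_t(x)+K\qquad(x\in\sB,\ t\ge t_0,\ j\ge1).
\end{equation}
Since $K\int_{t_0}^\infty p\le CM$, the bound \eqref{eq:filter} also holds for the nonnegative function $A_t+K$. As $q\ge1/e$ on $[t_1,\infty)$, it follows that $\int_{t_1}^{2t_1}(A_t+K)p\,dt\le CM$. Now \eqref{eq:mono} and the inequality $2^jp(2^jt)\le e2^{-j\nu}p(t)$, valid for $t\ge1$, give
\[
\int_{2^jt_1}^{2^{j+1}t_1}\bar A_t(x)p(t)\,dt\le CM2^{-j\nu}\qquad(x\in\sB,\ j\ge1).
\]
On $\sB$, the corresponding part of $h^+$ is bounded by $CM2^{-j\nu}$, and its gradient by $CM2^{-j\nu}(2^jt_1)^{1/2}$. Its $\nu$-H\"older constant is therefore at most $CM2^{-j\nu/2}t_1^{\nu/2}$. Summing over $j$,
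\begin{equation}\label{eq:high}
\sup_\sB|h^+|\le CM,\qquad |h^+(x_0)-h^+(y)|\le CM\big(L|x_0-y|/\rho\big)^\nu .
\end{equation}

\emph{Step 4: the coarse scales.} By \eqref{eq:point} and \eqref{eq:high}, $|h^-|\le CM$ on $\sB$. Apply Cauchy's estimate to \eqref{eq:complex} on the circle of radius $(L/(2t+2L))^{1/2}$. For $t\le2t_1$ and $x\in\sB$, this gives
\[
\frac{|\partial_v^LA_t(x)|}{L!}\le e^L\Big(\frac{2(t+L)}L\Big)^{L/2}V_t
\le e^L(8t_0)^{L/2}\,\frac{L(1+t)}{4t_1}\,V_t .
\]
Here we used $L\ge2$ and $t+L\le4t_1$. By \eqref{eq:crude},
\[
|\partial_v^Lh^-|/L!\le CL\Lambda\rho^\nu\big(e\sqrt{8t_0}\big)^L\qquad\text{on }\sB .
\]
Put $\eta=(4e\sqrt{8t_0})^{-1}=c\rho/\sqrt L\le\rho/4$, and let $|x-x_0|\le\rho/4$. On $[-\eta,\eta]$, the function $s\mapsto h^-(x+sv)$ differs from its Taylor polynomial of degree $L-1$ by at most $CL4^{-L}\Lambda\rho^\nu\le CM$. That polynomial is thus bounded by $CM$, and (F4) gives $|\partial_vh^-(x)|\le CML/\eta\le CML^{3/2}/\rho$. Combined with $|h^-|\le CM$, this yields
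\[
|h^-(x_0)-h^-(y)|\le CM\big(L^{3/2}|x_0-y|/\rho\big)^\nu\le CL^2\delta\,|x_0-y|^\nu .
\]
Adding \eqref{eq:high} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

Fix $\beta=\beta(\nu)$ in $(\nu,\min\{1,2\nu\})$ in case (i), and in $(\nu,\min\{2,2\nu-1\})$ in case (ii). For small $a>0$, let $\mu_0=(k_{-a}+k_a)/2$. Let $x^*$ be any maximizer of $\mu_0$, and put $h_0=\mu_0-\mu_0(x^*)k_{x^*}$. Since $k$ decreases strictly with distance, $|x^*|\le a$. In case (ii), $k_0$ is $C^2$ with $k_0''(0)<0$. The even function $\mu_0$ is then strictly concave on $[-a,a]$, so $x^*=0$. We claim that
\begin{equation}\label{eq:hidden}
\|h_0\|_k\ge ca^\nu,\qquad\|h_0\|_\infty\le Ca^\beta,\qquad\text{and in case (ii)}\quad\|h_0'\|_\infty\le Ca^\beta .
\end{equation}
For the first bound, assume by symmetry that $x^*\le0$. Take a rescaled smooth bump supported in $(0,2a)$ and equal to one at $a$. Its inner product with $h_0$ is $1/2$. Its norm is at most $Ca^{-\nu}$, because $\cH=H^{\nu+1/2}(\R)$ with equivalent norms.

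For the other bounds, use \eqref{eq:matern} and the finiteness of $\int t^{s/2}p(t)\,dt$ for $0\le s<2\nu$. In case (i) this shows that $k_0$ is $\beta$-H\"older, which suffices. In case (ii), the second difference with step $a$ of the $j$th derivative of $e^{-tx^2}$ is at most $Ct^{(j+\beta)/2}a^\beta$ for $j=0,1$. Also $1-\mu_0(0)\le Ca^2$. This proves \eqref{eq:hidden}.

Both algorithms, and the asserted inequality, are unchanged when $\pi$ is multiplied by a positive constant. We may therefore work with
\[
\pi=\tfrac12(\delta_{-a}+\delta_a)+w\sum_{i=1}^n\delta_{iD},\qquad w=C_1a^\beta,\qquad a=c_1n^{-1/(\beta-\nu)} .
\]
The constant $C_1$ is chosen large, and then $c_1$ small, so that in particular $w<1/2<\max\mu_0$. Keep $n$ fixed and let $D\to\infty$, passing to subsequences as needed. The first node maximizes $\mu_\pi$, so it tends to a maximizer $x^*$ of $\mu_0$.

We show by induction that $x_2,\dots,x_n$ lie within $o(1)$ of distinct atoms $iD$. If this holds through step $j$, the Gram matrix of $\sS_j$ tends to the identity, and
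\begin{equation}\label{eq:res}
h_{\sS_j}=h_0+w\sum_{i\text{ unused}}k_{iD}+o(1)\qquad\text{in }\cH .
\end{equation}
The error is then uniformly $o(1)$, and in case (ii) so is its derivative. Fix a large $R$. Within distance $R$ of an unused atom $iD$ we have $P_{\sS_j}\to1$. The selection score, $|h_{\sS_j}|$ or $|h_{\sS_j}|/P_{\sS_j}$, equals $wk(x,iD)+o(1)$ there.

Everywhere else the score is at most $C(a^\beta+wk(0,R))+o(1)$. In case (i) this is immediate from \eqref{eq:hidden} and \eqref{eq:res}. In case (ii) we also use $P_{\sS_j}(x)\ge c\rho_{\sS_j}(x)$. To see this when $\dist(x,\sS_j)\ge1$, test against a fixed smooth bump centered at $x$. When $x$ is within distance one of a node $s$, test against $z\mapsto z-s$ multiplied by a fixed smooth cutoff around $s$. In this second situation, \eqref{eq:hidden}, \eqref{eq:res} and $h_{\sS_j}(s)=0$ give $|h_{\sS_j}(x)|\le(Ca^\beta+o(1))|x-s|$, so the bound on the score holds in both situations.

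For $C_1$ and $R$ large, that bound is below $w/2$. The next node thus lies within $o(1)$ of an unused atom, which completes the induction.

By \eqref{eq:hidden} and \eqref{eq:res}, $g(\sS_n)\ge ca^{2\nu}$ for large $D$. The nodes $\pm a$ give $g_2\le nw^2+o(1)$, and $\|\mu_\pi\|_k^2\le1+nw^2+o(1)$. Finally, $n^2w^2=C_1^2c_1^{2(\beta-\nu)}a^{2\nu}$. For $c_1$ small and $D$ large we conclude that
\[
g(\sS_n)-ng_2\ge c\,a^{2\nu}\|\mu_\pi\|_k^2\ge c\,n^{-2\nu/(\beta-\nu)}\|\mu_\pi\|_k^2 .
\]
This proves the theorem.\qed

\end{document}
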